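# The Sample Size Needed to Beat the Soft Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization can be bounded by many measures of the margin distribution, but the sharpest measures are hard to optimise. Shawe-Taylor and Cristianini [25] showed that the slack variables, which are easy to optimise, control the error at margin $\gamma$ once the sample size exceeds about $\gamma^{-2}$. We ask how many examples an efficient algorithm needs in order to do better. For every odd $k\ge3$ we give a semidefinite program that attains the soft margin bound for any odd degree $k$ polynomial of the margin from about $\gamma^{-k}$ examples. This holds for every input distribution on which the margins are bounded in units of $\gamma$. The corresponding bound for polynomial kernels needs $\gamma^{-2k}$ examples.

Under the usual hardness conjecture for non-Gaussian component analysis, the exponent $k$ is optimal. Under the same conjecture we find the exact error attainable in polynomial time, for every bounded margin distribution and every sample size $\gamma^{-s}$ with $s<4$, $s\ne2,3$. The soft margin is optimal between $\gamma^{-2}$ and $\gamma^{-3}$. Beyond $\gamma^{-3}$ it is beaten, unless a certain third moment vanishes. We also give the trade-off between time and sample size below this threshold, and apply the method to regression with polynomial networks.

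## 1 Introduction

A measure of the margin distribution is useful if it controls the error and if it can be optimised. Shawe-Taylor and Cristianini [25] proved that the norms of the slack variables have both properties, and so justified the soft margin algorithms of Cortes and Vapnik [10]. The fraction of margin errors also controls the error from about $\gamma^{-2}$ examples [4]. It can be far smaller, but minimising it is NP-hard [6].

It has remained unclear how much of this difference an efficient learner can recover. Ben-David *et al.* [5] showed that the soft margin is essentially the best convex loss for linear functions. Shalev-Shwartz *et al.* [24] and Birnbaum and Shalev-Shwartz [7] improved on it by applying a polynomial to the margin through a kernel. At degree $k$ this raises the sample size to $\gamma^{-2k}$. Daniely *et al.* [13] exhibited a gap between statistical and efficient sample sizes for halfspaces over sparse vectors. These results do not say what can be achieved for a given margin distribution at a given sample size.

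In this paper we show that degree $k$ can be reached efficiently from the square root of the kernel sample size. We then show, under a standard conjecture, that the first improvement on the soft margin occurs exactly at $\gamma^{-3}$ examples, and we compute that improvement. The upper bounds are unconditional, as is a matching lower bound for statistics of low order. The lower bounds for all polynomial time algorithms are conditional. Beyond $\gamma^{-4}$ examples we prove that the exponents are optimal, but we do not find the best error for every margin distribution.

The main step bounds the Rademacher complexity of a sum of squares relaxation, an approach due to Barak and Moitra [3]. Comparable exponents were known for uniformly sampled tensor entries [3] and for Gaussian inputs [11]. They were also known for arbitrary sets of entries, through the refutation of semirandom constraints [1, 18, 20], where odd degree is handled by decomposing a hypergraph. Our inputs are arbitrary vectors in a Hilbert space, so there is no hypergraph to decompose. We apply two matrix inequalities in succession instead. Pairing examples by the Cauchy-Schwarz inequality is classical in refutation [9], and the use of tensor powers to trade time for examples follows [19, 23, 27].

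We take examples $(x,y)$ from an unknown distribution, with $x$ in the unit ball of a Hilbert space and, until Section 5, $y\in\{-1,1\}$. We scale the target margin to 1, so that weight vectors satisfy $\|u\|\le B=1/\gamma$. The *margin distribution* of $u$ is the law of $y\langle u,x\rangle$. A learner may output any hypothesis, and its running time includes the time to evaluate it. Its *error* is the probability of a mistake on a new example, averaged over the sample and its own random choices. We write $z_+=\max\{z,0\}$, and $C$ for absolute constants.

**Definition 1.1** *For a compactly supported distribution $\nu$ on $\mathbb R$ and odd $k$, the* soft margin error of degree $k$ *is*
$$H_k(\nu)=\inf_P\ \frac12\int(1-P(z))_+\,d\nu(z),$$
*where $P$ ranges over odd polynomials of degree at most $k$.*

## 2 Linear Function Classes

Suppose that a real valued function $f$ is thresholded at a uniformly random point of $[-1,1]$. It then misclassifies $(x,y)$ with probability
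$$\min\{1,\tfrac12(1-yf(x))_+\}.\tag{1}$$
We always classify in this way. We first quote the soft margin bound, in the form given by Rademacher complexity.

**Theorem 2.1** *[4, 25] Minimising $\sum_{i=1}^m(1-y_i\langle u,x_i\rangle)_+$ over $\|u\|\le B$ gives error at most*
$$\min_{\|u\|\le B}\tfrac12\mathbb E(1-y\langle u,x\rangle)_++B/\sqrt m .$$

With the best scaling of $u$, the first term is $H_1$ of the margin distribution. For odd $P$ we have $P(y\langle u,x\rangle)=yP(\langle u,x\rangle)$. Hence a polynomial kernel attains $H_k$, with $B^k$ in place of $B$ and so with about $B^{2k}$ examples. On the sphere, rotation invariant kernels do need this many examples to fit a polynomial of degree $k$ [17]. Our main bound halves the exponent.

**Theorem 2.2** *Fix an odd $k\ge3$, reals $0<L\le B$ and $W>0$, and an integer $1\le\ell\le(B/L)^2$. There is a learner using $2m$ examples, $m\ge2$, and time $m^{O(\ell)}$ given their inner products, with the following property. Take any distribution and any $u$ with $\|u\|\le B$ and $|\langle u,x\rangle|\le L$ almost surely. Take any odd $P(z)=\sum_{t\le k}p_tz^t$ with $\sum_t|p_t|L^t\le W$. Then the error is at most*
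$$\frac12\,\mathbb E\bigl(1-P(y\langle u,x\rangle)\bigr)_++CkW\sqrt{\frac{(B/L)^k\log m}{m\sqrt\ell}}.$$

With $\ell=1$ the running time is polynomial, with an exponent that does not depend on $k$. To describe when the bound is optimal, we fix the margin distribution and let $B$ grow.

**Definition 2.3** *Let $\nu$ have compact support in $(-L,L)$. Call a distribution of examples $(B,\eta)$-admissible if some $u$ with $\|u\|\le B$ has a margin distribution supported in $[-L,L]$ and within Wasserstein-1 distance $\eta$ of $\nu$. Let $e(\nu,s)$ be the infimum of the numbers $e$ with the following property. For some $\eta>0$, some learner using $B^s$ examples and time polynomial in $B$ and the dimension has error at most $e$ on every $(B,\eta)$-admissible distribution, for all large $B$.*

For a distribution $A$ on $\mathbb R$ and a unit vector $w\in\mathbb R^d$, let $Q_{A,w}$ be the distribution on $\mathbb R^d$ that has law $A$ along $w$ and is independently standard Gaussian on $w^\perp$.

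**Assumption 2.4** *Let $k\ge3$ and $\delta>0$. Let $A$ have a bounded density and compact support, and let its first $k-1$ moments be those of $N(0,1)$. Given $d^{k/2-\delta}$ samples, no polynomial time algorithm distinguishes $Q_{A,w}$, for uniformly random $w$, from $N(0,I_d)$ with advantage bounded away from zero as $d\to\infty$.*

This is the conjectured hardness of non-Gaussian component analysis. It is supported by lower bounds for statistical queries [14], low degree polynomials [16] and sums of squares [15].

**Theorem 2.5** *Let $\nu$ have compact support in $(-L,L)$.*

1. *$e(\nu,s)=1/2$ for $s<2$, and $e(\nu,s)\le H_k(\nu)$ for odd $k$ and $s>\max\{k,2\}$.*
2. *Under Assumption 2.4,*
$$e(\nu,s)=H_1(\nu)\quad(2<s<3),\qquad e(\nu,s)=H_3(\nu)\quad(3<s<4).$$
3. *Under Assumption 2.4, for each odd $k\ge3$ there is a finitely supported $\nu_k$ with $e(\nu_k,s)=1/2$ for $s<k$ and $e(\nu_k,s)=0$ for $s>k$.*

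The step at $s=3$ is present for all but exceptional $\nu$. Suppose that $\nu$ has non-negative mean, which can be arranged by changing the sign of $u$. Let $\sigma_\nu$ be the largest lower tail of $\nu$ whose first moment is zero, splitting an atom if necessary. Lemma 4.4 shows that $H_1(\nu)$ is half the mass of $\sigma_\nu$, and that
$$H_3(\nu)<H_1(\nu)\quad\text{if and only if}\quad\int z^3\,d\sigma_\nu\ne0 .$$
For example, let the margin be $-t<-1$ with probability $1/(t+1)$, and 1 otherwise. Then $H_1=1/2$ and $H_3=0$.

Below the threshold, examples can be replaced by time.

**Corollary 2.6** *For $2<s\le3$, any error above $H_3(\nu)$ is attained, in the sense of Definition 2.3, from $B^s$ examples in time $\exp(O(B^{6-2s}\log^4B))$, given their inner products.*

Proposition 4.5 will show that the exponent $6-2s$ is also the limit for statistics of low order.

## 3 Algorithmics

The functions $\langle u,x\rangle^k$ with bounded values form a small class, but not a convex one. The polynomial kernel replaces it by a ball that is convex and too large. We need a tractable convex set in between. We first renormalise the features, using the inputs alone.

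**Lemma 3.1** *Let $\xi_1,\dots,\xi_n$ lie in the unit ball of a Hilbert space, and let $\rho\ge1$. From their Gram matrix one can compute $\phi_1,\dots,\phi_n\in\mathbb R^{n+1}$ with*
$$\|\phi_i\|^2\le2\rho^2,\qquad\sum_i\phi_i\phi_i^{T}\preceq2nI,$$
*and with the following property. If $\|v\|\le\rho$ and $|\langle v,\xi_i\rangle|\le1$ for all $i$, then some unit vector $U$ has $\langle U,\phi_i\rangle=\langle v,\xi_i\rangle$ for all $i$.*

**Proof**: Identify the span of the $\xi_i$ with a subspace of $\mathbb R^n$, and project $v$ onto it. Put
$$R=\tfrac12\Bigl(\rho^{-2}I+n^{-1}\sum_i\xi_i\xi_i^T\Bigr),\qquad\phi_i=(R^{-1/2}\xi_i,\,0).$$
The two bounds hold because $R$ dominates each of its two summands. Since $v^TRv\le1$, a last coordinate completes $R^{1/2}v$ to the required unit vector. ∎

This is a ridge shift of the kind that [25] identified with the soft margin. Here it is applied to tensor powers of the inputs.

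**Definition 3.2** *Given $\phi_i,\chi_i\in\mathbb R^{n+1}$, let $a_i=\langle U,\phi_i\rangle$ and $c_i=\langle V,\chi_i\rangle$, where $U$ and $V$ are vectors of indeterminates. A* pseudo-expectation of level $\ell$ *is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4\ell$ in $(U,V)$ such that $\tilde{\mathbb E}1=1$ and*
$$\tilde{\mathbb E}\,q^2\ge0,\qquad\tilde{\mathbb E}\,(1-a_i^2)q^2\ge0,\qquad\tilde{\mathbb E}\,(1-c_i^2)q^2\ge0,$$
$$\tilde{\mathbb E}\,(\|U\|^2-1)q=\tilde{\mathbb E}\,(\|V\|^2-1)q=0,$$
*for all $i$ and all polynomials $q$ for which the expression is defined. Let $\mathcal K(\phi,\chi)$ be the set of all vectors $(\tilde{\mathbb E}\,a_i^2c_i)_{i\le n}$.*

The first inequality gives the Cauchy-Schwarz inequality for $\tilde{\mathbb E}$. Since $\tilde{\mathbb E}a_i^4\le1$ and $\tilde{\mathbb E}c_i^2\le1$, the set $\mathcal K(\phi,\chi)$ lies in $[-1,1]^n$. It is convex, and the substitution $V\mapsto-V$ shows that it is symmetric. It depends only on the two Gram matrices.

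Now fix $b\ge1$ and inputs $x_1,\dots,x_n$. For $0\le t\le k$ write $t=2j+r$ with $r\in\{0,1\}$. Apply Lemma 3.1 to the $x_i^{\otimes j}$ with $\rho=b^j$ to obtain the $\phi_i$, and to the $x_i^{\otimes r}$ with $\rho=b^r$ to obtain the $\chi_i$. Put
$$\mathcal K_t=\mathcal K(\phi,\chi),\qquad\mathcal K=W\operatorname{conv}(\mathcal K_0\cup\dots\cup\mathcal K_k).$$
Evaluation at the unit vectors supplied by the lemma is a pseudo-expectation. Therefore
$$\|u\|\le b,\quad\max_i|\langle u,x_i\rangle|\le1\quad\Longrightarrow\quad(\langle u,x_i\rangle^t)_i\in\mathcal K_t.\tag{2}$$
Permuting the inputs permutes the coordinates of $\mathcal K$ in the same way.

Let $\lambda(v,y)$ be a loss that is convex in $v$, and let $n=2m$. To predict at $x$, the algorithm proceeds as follows.

1. Choose $J$ uniformly from $\{m+1,\dots,2m\}$ and replace $x_J$ by $x$.
2. Form $\mathcal K$ from the resulting $n$ inputs.
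3. Find $\hat v\in\mathcal K$ minimising $\sum_{i\le m}\lambda(v_i,y_i)$, and return $h(x)=\hat v_J$.

Step 3 minimises a convex function over a bounded set described by semidefinite constraints of size $m^{O(\ell)}$. As usual we neglect rounding errors in solving such a program. The Gram matrix of the $x_i^{\otimes j}$ is an entrywise power of that of the $x_i$, so the algorithm can be used with any kernel.

## 4 Non-linear Function Spaces

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. We quote two consequences of the results of Tropp [26].

**Lemma 4.1** *[26] (a) For symmetric $q\times q$ matrices $M_i$ and $\theta>0$,*
$$\mathbb E\,\lambda_{\max}\Bigl(\sum_i\varepsilon_iM_i-\frac\theta2\sum_iM_i^2\Bigr)\le\frac{\log q}{\theta}.$$
*(b) For $q_1\times q_2$ matrices $N_i$,*
$$\mathbb E\Bigl\|\sum_i\varepsilon_iN_i\Bigr\|^2\le2\log\bigl(e(q_1+q_2)\bigr)\max\Bigl\{\Bigl\|\sum_iN_i^TN_i\Bigr\|,\Bigl\|\sum_iN_iN_i^T\Bigr\|\Bigr\}.$$

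Part (a) follows by Jensen's inequality from the bound $\mathbb E\operatorname{tr}\exp(\theta\sum_i\varepsilon_iM_i-\frac{\theta^2}2\sum_iM_i^2)\le q$. Part (b) is the integrated tail bound for rectangular Rademacher series. It is essential in (a) that $\sum_iM_i^2$ is kept as a matrix. We shall bound it only against feasible pseudo-expectations, and never in norm.

**Proposition 4.2** *Let $n\ge2$ and $1\le\ell\le d\le D$. Suppose that*
$$\|\phi_i\|^2\le D,\quad\|\chi_i\|^2\le d,\quad\sum_i\phi_i\phi_i^T\preceq2nI,\quad\sum_i\chi_i\chi_i^T\preceq2nI.$$
*Then at level $\ell$,*
$$\Bigl(\mathbb E\sup_{v\in\mathcal K(\phi,\chi)}\sum_i\varepsilon_iv_i\Bigr)^2\le C\,nD\sqrt{d/\ell}\,\log n .$$

**Proof**: All suprema below are over pseudo-expectations of level $\ell$. Define a vector of quadratic polynomials and a finite number by
$$G(\varepsilon)=\sum_i\varepsilon_ia_i^2\chi_i,\qquad\beta=\mathbb E\sup\tilde{\mathbb E}\|G(\varepsilon)\|^2 .$$
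We have $\sum_i\varepsilon_ia_i^2c_i=\langle V,G(\varepsilon)\rangle$. By Cauchy-Schwarz and Jensen, the left side of the proposition is at most $\beta$. We will bound $\beta$ in terms of itself.

*Decoupling.* Let $\delta_i$ be independent uniform bits. Put $\varepsilon_i'=\delta_i\varepsilon_i$ and $\varepsilon_i''=(1-\delta_i)\varepsilon_i$. The mean of $\delta_i(1-\delta_j)$ is $1/4$ for $i\ne j$ and 0 for $i=j$, so
$$\|G(\varepsilon)\|^2=\sum_i\|\chi_i\|^2a_i^4+4\,\mathbb E_\delta\langle G(\varepsilon'),G(\varepsilon'')\rangle .$$
Define the symmetric matrices
$$Y_i=\sum_j\varepsilon''_j\langle\chi_i,\chi_j\rangle\,\phi_j\phi_j^T,$$
for which $U^TY_iU=\langle\chi_i,G(\varepsilon'')\rangle$. Then
$$\beta\le nd+4\,\mathbb E\sup\sum_i\varepsilon_i'\,\tilde{\mathbb E}\bigl[a_i^2\,U^TY_iU\bigr].\tag{3}$$

*The first matrix inequality.* For symmetric $X$, let $X^{[\ell]}$ be the average of the $\ell$ matrices $I\otimes\dots\otimes X\otimes\dots\otimes I$ with $\ell$ factors. Let $\Psi=U^{\otimes\ell}$. Modulo the relation $\|U\|^2=1$,
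$$\Psi^TX^{[\ell]}\Psi=U^TXU,\qquad\|X^{[\ell]}\Psi\|^2=\frac1\ell\|XU\|^2+\Bigl(1-\frac1\ell\Bigr)(U^TXU)^2.\tag{4}$$
Put
$$M_i=(\phi_i\phi_i^T)^{[\ell]}\otimes Y_i^{[\ell]},\qquad Z=\tilde{\mathbb E}\,(\Psi\otimes\Psi)(\Psi\otimes\Psi)^T .$$
The matrix $Z$ is positive semidefinite with trace 1, and the sum in (3) equals $\sum_i\varepsilon_i'\operatorname{tr}(ZM_i)$.

Condition on $\delta$ and $\varepsilon''$, which fixes the $M_i$. Apply Lemma 4.1(a) to the matrices $\delta_iM_i$, which have dimension $(n+1)^{2\ell}$, and use $\delta_iM_i^2\preceq M_i^2$. After averaging over $\delta$ and $\varepsilon''$, the expectation in (3) is at most
$$\frac{2\ell\log(n+1)}\theta+\frac{\theta Q}2,\qquad\text{where }Q=\mathbb E\sup\sum_i\operatorname{tr}(ZM_i^2).$$
Optimising $\theta$ gives
$$\beta\le nd+8\sqrt{\ell\,Q\log(n+1)} .\tag{5}$$

By (4), $\operatorname{tr}(ZM_i^2)=\tilde{\mathbb E}\,p_iq_i$, where
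$$p_i=\frac{\|\phi_i\|^2}\ell a_i^2+\Bigl(1-\frac1\ell\Bigr)a_i^4,\qquad q_i=\frac1\ell\|Y_iU\|^2+\Bigl(1-\frac1\ell\Bigr)(U^TY_iU)^2 .$$
The polynomial $D/\ell+1-p_i$ is a non-negative constant plus $(1-a_i^2)$ times a sum of squares. The polynomial $q_i$ is a sum of squares. Their product has degree at most 4 if $\ell=1$ and at most 8 otherwise, so its pseudo-expectation is non-negative. As $\ell\le D$, we obtain
$$\sum_i\operatorname{tr}(ZM_i^2)\le\frac{2D}\ell\,\tilde{\mathbb E}\Bigl[\frac1\ell\sum_i\|Y_iU\|^2+\sum_i\langle\chi_i,G(\varepsilon'')\rangle^2\Bigr].\tag{6}$$

The last sum has pseudo-expectation at most $2n\,\tilde{\mathbb E}\|G(\varepsilon'')\|^2$. The function $z\mapsto\sup\tilde{\mathbb E}\|G(z)\|^2$ is convex, and $\varepsilon''=\mathbb E[\varepsilon\mid\delta,\varepsilon'']$. Hence the expected supremum of that sum is at most $2n\beta$.

*The second matrix inequality.* Let $N_j=(\chi_j\otimes\phi_j)\phi_j^T$ and $N=\sum_j\varepsilon_j''N_j$. Then $Y_i=(\chi_i^T\otimes I)N$, and so
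$$\sum_iY_i^TY_i\preceq2n\,N^TN .$$
Moreover
$$\sum_jN_j^TN_j=\sum_j\|\chi_j\|^2\|\phi_j\|^2\,\phi_j\phi_j^T\preceq2ndD\,I,$$
$$\sum_jN_jN_j^T=\sum_j\|\phi_j\|^2\,\chi_j\chi_j^T\otimes\phi_j\phi_j^T\preceq dD\;I\otimes\sum_j\phi_j\phi_j^T\preceq2ndD\,I.$$
Lemma 4.1(b), applied conditionally on $\delta$, gives $\mathbb E\|N\|^2\le CndD\log n$. Since $\tilde{\mathbb E}\|NU\|^2\le\|N\|^2$, inequality (6) yields
$$Q\le\frac{4nD}\ell\Bigl(\frac{CndD\log n}\ell+\beta\Bigr).$$
Substituting into (5),
$$\beta\le nd+CnD\sqrt{d/\ell}\,\log n+C\sqrt{\beta\,nD\log n}.$$
The last term is at most $\beta/2+C^2nD\log n$. The result follows since $\ell\le d\le D$. ∎

The proposition applies to sums of polynomial units as well as to a single unit. For a given input distribution, let $\mathcal N(k,b,W)$ be the class of finite sums
$$f(x)=\sum_j\alpha_j\langle u_j,x\rangle^{t_j},\qquad\sum_j|\alpha_j|\le W,\quad0\le t_j\le k,\quad\|u_j\|\le b,$$
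in which $|\langle u_j,x\rangle|\le1$ almost surely for every $j$.

**Theorem 4.3** *Let $k\ge3$ be odd, $m\ge2$ and $1\le\ell\le b^2$. Let $\lambda(v,y)$ be convex and 1-Lipschitz in $v\in[-W,W]$, with $\lambda(0,y)$ integrable. For every distribution, the algorithm of Section 3 satisfies*
$$\mathbb E\lambda(h(x),y)\le\inf_{f\in\mathcal N(k,b,W)}\mathbb E\lambda(f(x),y)+CkW\sqrt{\frac{b^k\log m}{m\sqrt\ell}} .$$

**Proof**: After step 1, give $x_J$ the label of the test point. The $2m$ examples are then independent and identically distributed, and $\hat v$ does not depend on $J$. So the left side equals $\mathbb E\,m^{-1}\sum_{i>m}\lambda(\hat v_i,y_i)$.

By (2) and symmetry, the values of any $f\in\mathcal N(k,b,W)$ almost surely form a vector of $\mathcal K$. Hence
$$\mathbb E\,m^{-1}\sum_{i\le m}\lambda(\hat v_i,y_i)\le\mathbb E\lambda(f(x),y).$$

Exchanging examples $i$ and $m+i$ only exchanges the corresponding coordinates of $\mathcal K$. The expected difference between the two halves is therefore at most
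$$\mathbb E\sup_{v\in\mathcal K}\frac1m\sum_{i\le m}\varepsilon_i\bigl(\lambda(v_{m+i},y_{m+i})-\lambda(v_i,y_i)\bigr)\le\frac2m\,\mathbb E\sup_{v\in\mathcal K}\sum_{i\le2m}\varepsilon_iv_i .$$
Here we applied the contraction inequality to each half, and added the missing coordinates by Jensen's inequality.

Each $\mathcal K_t$ contains 0, so the last supremum is at most $W$ times the sum of the suprema over $\mathcal K_0,\dots,\mathcal K_k$. By Lemma 3.1, Proposition 4.2 applies to each of these with $d=2b^2$ and $D=2b^{k-1}$. ∎

**Proof of Theorem 2.2**: With $b=B/L$, the function $P(\langle u,x\rangle)=\sum_tp_tL^t\langle u/L,x\rangle^t$ belongs to $\mathcal N(k,b,W)$. Apply Theorem 4.3 with $\lambda(v,y)=(1-yv)_+$, and then (1). ∎

### 4.1 Margin distribution and sample size

We now interpret $H_k$ as the size of a part of the margin distribution that odd polynomials cannot detect. For $k=1$ this is the buffered probability that Norton *et al.* [22] related to the soft margin.

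**Lemma 4.4** *The number $2H_k(\nu)$ is the maximum mass of a measure $0\le\sigma\le\nu$ whose odd moments up to order $k$ vanish. If $k=1$ and $\nu$ has non-negative mean, then $\sigma_\nu$ is the only maximiser.*

**Proof**: We have $\int(1-P)_+d\nu=\max_{0\le g\le1}\int g(1-P)\,d\nu$. The set of such $g$ is convex and weakly compact in $L_2(\nu)$, so the minimax theorem gives
$$2H_k(\nu)=\max_g\inf_P\int g(1-P)\,d\nu.$$
The infimum is $\int g\,d\nu$ if the odd moments of $g\nu$ up to order $k$ vanish, and is $-\infty$ otherwise.

Among measures $\sigma\le\nu$ of a given mass, the lower tail uniquely minimises the first moment. By continuity, lower tails larger than $\sigma_\nu$ have positive first moment. This proves the last assertion. ∎

**Proof of Theorem 2.5**: *Part 1.* Fix $P$ nearly attaining $H_k(\nu)$. The function $(1-P)_+$ is Lipschitz on $[-L,L]$, so for small $\eta$ its integral is nearly the same for all admissible margin distributions. The bound $e(\nu,s)\le H_k(\nu)$ follows from Theorem 2.2 with $\ell=1$, or for $k=1$ from Theorem 2.1 after rescaling $u$.

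For $s<2$ let $d=\lfloor(B/L)^2\rfloor$ and choose $w$ uniformly in $\{-1,1\}^d$. Draw $t\sim\nu$, a uniform index $i$ and a uniform sign $\tau$. Put $x=\tau(t/L)e_i$ and $y=\tau w_i$. Then $u=Lw$ has margin distribution $\nu$. The index of the test point is absent from the sample with probability at least $1-B^s/d$, and any prediction is then wrong with probability $1/2$. Random guessing attains $1/2$.

*A reduction.* Let $k\ge3$, $s<k$ and $p>0$. Suppose that $\nu$ can be approximated arbitrarily well, in Wasserstein-1 distance, by mixtures $pA_0+(1-p)A_1$ supported in $[-L,L]$ with the following property. For some $\kappa>0$, the law $A$ of $t/\kappa$, where $t\sim A_0$, satisfies the hypothesis of Assumption 2.4. We claim that $e(\nu,s)\ge p/2$.

Suppose that a learner has error at most $e<p/2$ with tolerance $\eta$. Take such a mixture within $\eta/2$ of $\nu$. Given samples $z\in\mathbb R^d$, add a coordinate $e_0$ and form examples as follows.

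- Choose $y$ uniformly.
- With probability $p$ the example is *hard*. Put $x=yz/(2\sqrt d)$ for a new sample $z$, except that $x=0$ if $\|z\|>2\sqrt d$.
- Otherwise put $x=y(t/L)e_0$ with $t\sim A_1$.

If $z\sim Q_{A,w}$, put $u=2\kappa\sqrt d\,w+Le_0$ and $B^2=4\kappa^2d+L^2$. The margin distribution of $u$ is the mixture, apart from mass $o(1)$ that is moved to zero. So the examples are $(B,\eta)$-admissible for large $d$, and the learner errs on a new hard example with probability at most $e/p<1/2$.

If $z\sim N(0,I_d)$, the label of a hard example is independent of its input, and that probability is exactly $1/2$. Training the learner and testing it on one hard example thus distinguishes the two cases with constant advantage. This uses $O(d^{s/2})$ samples, contradicting Assumption 2.4.

*Part 2.* Let $k=3$ or $4$, and let $\sigma$ be a maximiser in Lemma 4.4 for degree 1 or 3 respectively. We may assume that its mass $p$ is positive. Let $A_0$ be $\sigma/p$ convolved with the uniform distribution on a small interval $[-\zeta,\zeta]$. If $p<1$, let $A_1=(\nu-\sigma)/(1-p)$. The odd moments of $A_0$ below order $k$ vanish. Taking $\kappa^2$ to be its variance matches the only even moment that is required. The reduction now gives the lower bounds, and Part 1 gives the upper bounds.

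*Part 3.* Let $\mu_0,\dots,\mu_{k-1}$ be the Gaussian moments, let $\mu_k=1$, and put $r=(k+1)/2$. The matrix $(\mu_{i+j})_{0\le i,j<r}$ is positive definite. Gauss quadrature therefore gives a distribution $\nu_k$ with $r$ atoms and moments $\mu_0,\dots,\mu_k$.

The difference between $\nu_k$ and its reflection is non-zero, and it annihilates all polynomials of degree below $k$. It must then have at least $k+1=2r$ atoms, so the two supports are disjoint. Let $P$ be the polynomial of degree at most $k$ that equals 1 on the support of $\nu_k$ and $-1$ on its reflection. It is odd by uniqueness. Hence $H_k(\nu_k)=0$, and $e(\nu_k,s)=0$ for $s>k$.

Consider the map from $r$ atoms and their weights to the moments of orders $0,\dots,k$. Its Jacobian at $\nu_k$ is a confluent Vandermonde matrix with rescaled columns, so the map is locally invertible. Convolution with the uniform distribution on $[-\zeta,\zeta]$ acts on moments by a linear map that tends to the identity as $\zeta\to0$. So a small perturbation of $\nu_k$, followed by this convolution, gives a distribution $A_0$ with moments exactly $\mu_0,\dots,\mu_k$. It tends to $\nu_k$ as $\zeta\to0$. Apply the reduction with $p=\kappa=1$. ∎

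**Proof of Corollary 2.6**: Argue as in Part 1, with $k=3$ and $\ell=\lceil B^{6-2s}\log^3B\rceil$. Since $s>2$, we have $\ell\le(B/L)^2$ for large $B$. The last term in Theorem 2.2 is then $O((\log B)^{-1/4})$. ∎

There is also an unconditional obstacle to improving these results. Say that a statistic has *order* $\ell$ if it is a sum of square integrable functions, each depending on at most $\ell$ samples. Polynomials of degree $\ell$ are an example. The next bound is a standard calculation of the kind used in [8, 16].

**Proposition 4.5** *Let $A$ and $k$ be as in Assumption 2.4. Let $\mathbb E_1$ refer to $m$ samples from $Q_{A,w}$ with uniform $w$, and let $\mathbb E_0$ and $\operatorname{Var}_0$ refer to $m$ Gaussian samples. There is a constant $K=K(A,k)$ such that every statistic $T$ of order $\ell$ satisfies*
$$(\mathbb E_1T-\mathbb E_0T)^2\le\operatorname{Var}_0T\;\sum_{r=1}^{\ell}\Bigl(\frac{Km\,r^{k/2-1}}{d^{k/2}}\Bigr)^r .$$

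**Proof**: The calculation is given in the appendix. ∎

The same bound holds for statistics of the examples built in the reduction. Averaging over the additional randomness preserves the order and both means, and does not increase the variance. Take $k=3$, $d=\Theta(B^2)$ and $m=B^s$. Then no statistic of order $o(B^{6-2s})$ separates the two cases by a constant number of standard deviations. This matches the level used in Corollary 2.6 up to logarithmic factors.

For one margin distribution the threshold also follows from a different assumption. This is the hardness of distinguishing $n^{3/2-\delta}$ random equations $w_{i_1}w_{i_2}w_{i_3}=g$, with $w\in\{-1,1\}^n$ and each $g$ flipped with probability $\zeta<1/2$, from equations with uniform right hand sides (see [2, 3]). Choose uniform signs $\tau_1,\tau_2,\tau_3$ and put
$$x=(\tau_1e_{i_1}+\tau_2e_{i_2}+\tau_3e_{i_3})/\sqrt3,\qquad y=-g\,\tau_1\tau_2\tau_3 .$$
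For $u=\sqrt3\,w$ we have $B=\sqrt{3n}$. An unflipped equation has margin 1 with probability $3/4$ and $-3$ otherwise, and a flip reverses the sign. The polynomial $(7z-z^3)/6$ equals 1 at both values, so $e(\nu,s)\le\zeta$ for $s>3$. Uniform right hand sides make $y$ independent of $x$. So under this assumption $e(\nu,s)=1/2$ for $s<3$.

## 5 Regression

Theorem 4.3 does not require binary labels. Write
$$\Delta=CkW\sqrt{\frac{b^k\log m}{m\sqrt\ell}}$$
for its last term. Following [25], we consider both the square loss and the probability of exceeding a given error.

**Corollary 5.1** *Let $k,m,b,\ell$ be as in Theorem 4.3, and suppose that $|y|\le W$. With the square loss, the algorithm of Section 3 satisfies*
$$\mathbb E(h(x)-y)^2\le\inf_{f\in\mathcal N(k,b,W)}\mathbb E(f(x)-y)^2+4W\Delta .$$
*With the $\epsilon$ insensitive loss it satisfies, for every $\theta>\epsilon$,*
$$\Pr\{|h(x)-y|\ge\theta\}\le\frac1{\theta-\epsilon}\Bigl(\inf_{f\in\mathcal N(k,b,W)}\mathbb E(|f(x)-y|-\epsilon)_++\Delta\Bigr).$$

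**Proof**: The square loss is $4W$-Lipschitz on $[-W,W]$, and the $\epsilon$ insensitive loss is 1-Lipschitz. Apply Theorem 4.3, followed in the second case by Markov's inequality. ∎

The class $\mathcal N(k,b,W)$ consists of networks with one hidden layer of polynomial units, of the kind studied by Livni *et al.* [21]. Suppose that the inputs have norm at most $\sqrt d$, and that the hidden weight vectors have unit length and bounded inner products with the inputs. Then $b=O(\sqrt d)$, so for fixed $k$ and $W$ about $d^{k/2}$ examples suffice in polynomial time, for any number of hidden units. This is the exponent obtained for a single unit under Gaussian inputs [11]. Here it holds for every such input distribution and for arbitrary bounded targets.

## Appendix A

**Proof of Proposition 4.5**: The density of $Q_{A,w}$ with respect to $N(0,I_d)$ is $1+\psi(\langle w,z\rangle)$ for a bounded function $\psi$. By the moment conditions, its expansion in orthonormal Hermite polynomials has the form $\psi=\sum_{t\ge k}c_th_t$. For unit vectors $w,w'$ with $\rho=\langle w,w'\rangle$,
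$$\bigl|\mathbb E_0\,\psi(\langle w,z\rangle)\psi(\langle w',z\rangle)\bigr|=\Bigl|\sum_{t\ge k}c_t^2\rho^t\Bigr|\le\|\psi\|_2^2\,|\rho|^k .$$

The likelihood ratio of the whole sample is
$$\sum_{I\subseteq\{1,\dots,m\}}\Lambda_I,\qquad\Lambda_I=\mathbb E_w\prod_{i\in I}\psi(\langle w,z_i\rangle).$$
Each $\Lambda_I$ has mean zero in each $z_i$ with $i\in I$. So the $\Lambda_I$ are mutually orthogonal, and those with $|I|>\ell$ are orthogonal to $T$. By Cauchy-Schwarz,
$$(\mathbb E_1T-\mathbb E_0T)^2\le\operatorname{Var}_0T\sum_{1\le|I|\le\ell}\mathbb E_0\Lambda_I^2 .$$

If $|I|=r$, then $\mathbb E_0\Lambda_I^2\le\|\psi\|_2^{2r}\,\mathbb E|\rho|^{kr}$, where $w$ and $w'$ are independent and uniform. For every positive integer $j$,
$$\mathbb E\rho^{2j}=\frac{1\cdot3\cdots(2j-1)}{d(d+2)\cdots(d+2j-2)}\le\Bigl(\frac jd\Bigr)^j,$$
so $\mathbb E|\rho|^{kr}\le(kr/d)^{kr/2}$. There are at most $(em/r)^r$ sets of size $r$. The result follows with $K=e\,k^{k/2}\|\psi\|_2^2$. ∎
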